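# Delayed Tournament Sampling (DTS): Optimal Memory for Adversarially Robust Sampling on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for random sampling usually assume a stream that is fixed in advance. We study streams chosen by an adversary who watches the sample, and ask how many of $n$ items must be stored to estimate all frequencies in a class of VC dimension $d$ within $\varepsilon$. The best general bound so far, $O(d\varepsilon^{-2}\log^3 n)$, comes from merge-and-reduce. We show that the answer is $\Theta(d\varepsilon^{-2}\log^2(\varepsilon^2n/d))$ whenever $d\ge C\log n$. It is attained by a sampler called DTS, which never inspects the items and postpones each random deletion for a time proportional to the weight at stake. The lower bound holds with probability one for every sampler, even one with unlimited side memory. For smaller $d$, down to an absolute constant, DTS is optimal among samplers that do not inspect the items, up to a factor $O((\log\log n)^2)$.

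## 1 Introduction

Learning systems that run on data streams often keep a small sample in place of the full history. A fraud detection service, for example, may retain some transactions and use them to compare candidate rules. Once the service acts on its sample, those who generate the transactions can learn what was retained and react to it. The stream then depends on the sample, and the classical guarantees no longer apply.

For a fixed stream, $O(d/\varepsilon^2)$ random items estimate the frequencies of all sets in a class of Vapnik–Chervonenkis (VC) dimension $d$ within $\varepsilon$ (Talagrand 1994). Reservoir sampling maintains such a sample online (Vitter 1985). Against an adaptive adversary, however, reservoir sampling fails even for thresholds on the real line (Ben-Eliezer and Yogev 2020). It is safe for classes of finite Littlestone dimension (Alon et al. 2021), but this condition excludes intervals, boxes and halfspaces. Other samplers handle every VC class with memory that grows with the stream length $n$. How much memory is necessary has remained open, and this paper addresses that question.

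**Contribution.** We obtain the following results.

- We introduce *delayed tournament sampling* (DTS), which needs no knowledge of the class or the items. We prove that it is robust with $O(d\varepsilon^{-2}\log^2 n)$ stored items.
- We prove a matching lower bound for all samplers when $d\ge C\log n$. It also applies to deterministic algorithms on fixed streams.
- For small $d$, we show that DTS needs only $O(d^2\varepsilon^{-2}\log n\,(\log\log n)^2)$ items. The dependence on $n$ is thus nearly a single logarithm for every fixed VC class.
- For $40\le d\le\log(\varepsilon^2n/d)$, we show that this is optimal, up to the factor $(\log\log n)^2$, among samplers that do not inspect the items.

**Related Work.** Ben-Eliezer and Yogev (2020) introduced the adversarial sampling model and bounded the sample size through the logarithm of the number of sets. Alon et al. (2021) replaced this quantity by the Littlestone dimension. They also showed that its finiteness characterizes when a sampler without deletions can use a sample size independent of $n$. Woodruff and Zhou (2026) survey robust streaming more broadly.

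The closest earlier results for general VC classes use merge-and-reduce (Matoušek 1995). Bagchi et al. (2007) used it to maintain $\varepsilon$-approximations deterministically, and Braverman et al. (2021) showed that randomized versions are robust. With reductions of optimal size, the standard analysis gives $O(d\varepsilon^{-2}\log^3n)$ items. For thresholds, $O(\varepsilon^{-1}\log(\varepsilon n))$ items suffice (Greenwald and Khanna 2001), which is optimal for deterministic comparison-based summaries (Cormode and Veselý 2020). We know of no earlier lower bound for this problem that grows faster than $\log n$.

Repeated random halving is a standard device for fixed streams (Agarwal et al. 2013; Karnin, Lang, and Liberty 2016). What is new in DTS is the timing of the halving decisions and the analysis that this timing permits. Our proofs also draw on information bounds for selection bias (Russo and Zou 2016), on rejection sampling as a code (Harsha et al. 2010), and on the reduction of shared randomness due to Newman (1991).

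## 2 Sampling against an Adaptive Adversary

Let $\mathcal A$ be a class of subsets of a domain $\mathcal X$, of VC dimension at most $d$, where $d\ge1$. A *sampler with memory $M$* plays $n$ rounds against an adversary, starting from $S_0=\emptyset$. In round $t$, the adversary presents an item $x_t\in\mathcal X$, having seen $S_1,\dots,S_{t-1}$. The sampler then chooses the indices to store,
$$
S_t\subseteq S_{t-1}\cup\{t\},\qquad |S_t|\le M .
$$
After round $n$, it outputs probability weights $(w_i)_{i\in S_n}$. The estimated and the true frequency of a set $A$ are
$$
\hat P(A):=\sum_{i\in S_n}w_i\mathbf 1_A(x_i),\qquad P_n(A):=\frac1n\sum_{i=1}^n\mathbf 1_A(x_i),
$$
and the error is $\mathrm{err}:=\sup_{A\in\mathcal A}|\hat P(A)-P_n(A)|$. If an unweighted sample is wanted, $O(d/\varepsilon^2)$ final draws from $\hat P$ add at most $\varepsilon$ to the expected error.

A general sampler may know $\mathcal A$, use private randomness, and base its decisions on the entire history. Only the number of items that remain available for the output is restricted. A sampler is *oblivious* if it generates $S_1,\dots,S_n$ and $w$ from its own randomness alone.

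**Minimax error.** We study
$$
\mathcal E:=\sup_{\mathcal A}\ \inf_{\text{sampler}}\ \sup_{\text{adversary}}\mathbb E[\mathrm{err}],
\qquad
\mathcal E_{\rm obl}:=\inf_{\text{oblivious}}\ \sup_{\mathcal A}\ \sup_{\text{adversary}}\mathbb E[\mathrm{err}]
$$
as functions of $d$, $M$ and $n$. Clearly $\mathcal E\le\mathcal E_{\rm obl}$. We write $L:=\log_2(n/M)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\log$ is the natural logarithm.

### Merge-and-Reduce

The standard method keeps about $L$ buffers of about $M/L$ items each. A full buffer is halved, and its survivors move to the next buffer with doubled weight. Each level contributes an error of order $\sqrt{dL/M}$. Adding these contributions gives $L^{3/2}\sqrt{d/M}$, which explains the three logarithms in the memory bound.

This analysis pays for the complexity of $\mathcal A$ once per level. The sampler below lets us pay for it once for all levels together.

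## 3 Delayed Tournament Sampling

Fix a power of two $k\ge4$. A *dyadic interval* is a set $I=\{(m-1)2^j+1,\dots,m2^j\}$ with $m\ge1$ and $j\ge0$. Each such interval is eventually represented by one of its items, its *champion*. A singleton is represented by its own item. For $|I|\ge2$, the champions of the two halves play a *match* in round
$$
\tau_I:=\max I+k|I| .
$$
A fresh fair sign $\sigma_I$ decides the match. The left champion wins if $\sigma_I=1$ and the right one wins otherwise. The loser is deleted.

**Algorithm 1:** One round of DTS with delay $k$

```
Input: round t, item x_t
1  store x_t as the champion of {t}
2  for each dyadic interval I with |I| ≥ 2 and max I + k|I| = t:
3      draw a fair sign σ_I
4      keep the winner as the champion of I and delete the loser
5  on request, give the stored champion of each interval I the weight |I|/t
```

The intervals of the stored champions partition $\{1,\dots,t\}$, so the weights sum to one. DTS is oblivious and does not need to know $n$.

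Both contestants of match $I$ are determined by round $\tau_I-k|I|/2$. We therefore call the matches in
$$
\mathcal P_t:=\{I:\ |I|\ge2,\ \ \tau_I-k|I|/2\le t<\tau_I\le n\}
$$
*pending* at time $t$. Let $D_I(A)\in\{-1,0,1\}$ be the value of $\mathbf 1_A$ at the left contestant minus its value at the right contestant. For the analysis of DTS, we assume $n\ge2k$ and write $J:=\lfloor\log_2(n/k)\rfloor$.

**Theorem 1 (Memory and Error Representation).** *DTS stores at most $4kJ$ items, and $|\mathcal P_t|\le kJ/2$. For every set $A$,*
$$
n\big(\hat P(A)-P_n(A)\big)=\sum_{I:\,\tau_I\le n}\frac{|I|}2\,\sigma_ID_I(A)=\frac1k\sum_{t=1}^n\sum_{I\in\mathcal P_t}\sigma_ID_I(A).\tag{1}
$$

All proofs are given in the technical supplement. In the last expression of (1), each inner sum involves points that are already fixed at time $t$ and signs that have not yet been drawn. It is therefore an ordinary Rademacher sum, however the adversary behaves.

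### Theoretical Results on Approximation Quality

The following bounds hold against every adversary, including one who sees the complete state of DTS.

**Large Dimension.** Our first bound applies the VC inequality to each inner sum in (1).

**Theorem 2 (Error for large Dimension).** *For every $d\ge1$, DTS satisfies $\mathbb E[\mathrm{err}]\le C\sqrt{dJ/k}$. With probability at least $1-\delta$,*
$$
\mathrm{err}\le C\sqrt{\frac{J\,(d+\log(1/\delta))}{k}} .
$$

**Small Dimension.** When $d$ is much smaller than $J$, the class is not rich enough to exploit all levels at once. An entropy argument then removes almost all dependence on the number of levels.

**Theorem 3 (Error for small Dimension).** *For every $d\ge1$, DTS satisfies*
$$
\mathbb E[\mathrm{err}]\le \frac{C\,d\log\log n}{\sqrt k}.
$$

### Lower Bounds

**Arbitrary Samplers.** With $k$ of order $M/L$, Theorem 2 gives an error of order $L\sqrt{d/M}$. For large $d$, knowledge of the items and the class cannot improve this rate.

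**Theorem 4 (Lower Bound for arbitrary Samplers).** *Let $n\ge2^{10}M$ and $d\ge C\log n$. There are a finite class of VC dimension at most $d$ and a deterministic adversary such that every sampler with memory $M$ satisfies, with probability one,*
$$
\mathrm{err}\ge c\min\Big\{1,\ L\sqrt{d/M}\Big\}.
$$

In the proof, the adversary presents the history of the game as its next item. A class on this domain can let labels depend on future deletions. Its VC dimension stays small if only $O(d)$ bits about the future are needed at any one time.

We spend about $d/L$ bits on each of $L$ time scales. On a typical scale, the sampler retains about $M/L$ items per block, and $d/L$ bits can shift the mean labels of these items by $\sqrt{d/M}$. An item that survives to the end collects this shift on every scale.

**Oblivious Samplers.** Some condition on $d$ is needed in Theorem 4, since the Greenwald–Khanna summary beats the rate $M^{-1/2}$ for thresholds. For oblivious samplers, constant dimension is enough.

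**Theorem 5 (Lower Bound for oblivious Samplers).** *If $n\ge2^{10}M$ and $d\ge40$, then*
$$
\mathcal E_{\rm obl}\ge c\min\Big\{1,\ \sqrt{dL\min\{d,L\}/M}\Big\}.
$$

**Summary.** Solving for $M$ gives the memory needed for a prescribed accuracy.

**Corollary 6 (Optimal Memory).** *There are absolute constants $c_0,C_0>0$ such that the following holds for $\varepsilon\le c_0$ and $N:=\varepsilon^2n/d\ge C_0$.*

1. *If $d\ge C_0\log n$, the least $M$ with $\mathcal E\le\varepsilon$ is $\Theta(d\varepsilon^{-2}\log^2N)$.*
2. *If $d\ge40$, the least $M$ with $\mathcal E_{\rm obl}\le\varepsilon$ satisfies*
$$
c\,\frac{d\log N}{\varepsilon^2}\min\{d,\log N\}\ \le\ M\ \le\ C\,\frac{d\log N}{\varepsilon^2}\min\{d(\log\log n)^2,\log N\}.
$$

Against a deterministic sampler, the adversary of Theorem 4 produces one fixed stream. In the regime of part 1, deterministic algorithms therefore need a factor $\Omega(\log^2N)$ more items than randomized ones, even without adaptivity.

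## 4 Conclusion and Future Work

We determined the number of items needed for adversarially robust sampling over classes of VC dimension $d\ge C\log n$. Adaptivity costs a factor $\Theta(\log^2(\varepsilon^2n/d))$, and an oblivious sampler attains this cost by delaying its random decisions. For smaller $d\ge40$, the same sampler is nearly optimal among oblivious ones.

Three questions remain. For small $d$, our memory bounds for oblivious samplers differ by a factor $(\log\log n)^2$. In that regime we also do not determine the optimum for samplers that inspect the items. Finally, our lower bounds use a class built for the purpose, and specific classes such as halfspaces may need less memory.

---

# Technical Supplement

Section A lists the published results that we use. Section B proves all statements of the paper. Both lower bounds are derived there from one more general proposition.

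## A Standard Tools

Let $\mathcal A$ have VC dimension at most $d$.

**(T1) Sauer's lemma.** The class has at most $(em/d)^d$ traces on $m\ge d$ points. Its closure under complements and its class of symmetric differences have VC dimension $O(d)$.

**(T2) Rademacher bounds.** For at most $m$ fixed points $x_i$ and independent fair signs $\sigma_i$,
$$
\mathbb E\sup_{A}\Big|\sum_i\sigma_i\mathbf 1_A(x_i)\Big|\le C\sqrt{dm}.
$$
Let $0<\eta\le1$. If $A,A'\in\mathcal A$ range over pairs that differ on at most $\eta m$ of the points, then
$$
\mathbb E\sup_{A,A'}\Big|\sum_i\sigma_i(\mathbf 1_A-\mathbf 1_{A'})(x_i)\Big|\le C\sqrt{d\eta m\log(2/\eta)} .
$$
Both bounds are Dudley's entropy integral combined with the packing bound of Haussler (1995). See Boucheron, Lugosi, and Massart (2013, Chapter 13).

**(T3) Nets.** Any $m$ points contain a subset of size at most $Cd\eta^{-1}\log(2/\eta)$ such that two sets of $\mathcal A$ that agree on the subset differ on at most $\eta m$ of the points. This is the net theorem applied to symmetric differences (Haussler and Welzl 1987; Blumer et al. 1989).

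**(T4) Concentration.** Suppose a distribution has density proportional to $\exp(-\|\theta\|^2/2+\Psi(\theta))$ with $\Psi$ concave. Then every $\rho$-Lipschitz function $F$ satisfies $\mathbb E e^{F-\mathbb EF}\le e^{\rho^2/2}$ and $\operatorname{Var}F\le\rho^2$ (Bobkov and Ledoux 2000).

**(T5) Pinsker's inequality.** Write $H$ for entropy and $\mathrm{MI}$ for mutual information. For finitely valued random variables $V,Y,G$ with $|V|\le1$,
$$
\mathbb E\big(\mathbb E[V\mid Y,G]-\mathbb E[V\mid G]\big)^2\le2\,\mathrm{MI}(V;Y\mid G).
$$

## B Proofs

For the upper bounds, we condition on the adversary's private randomness. Let $\mathcal F_t$ be generated by the signs drawn up to the end of round $t$. Then $S_t$ and $x_1,\dots,x_t$ are $\mathcal F_t$-measurable. The schedule of matches is deterministic, so all later signs are independent of $\mathcal F_t$.

### Theorem 1 (Memory and Error Representation)

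*DTS stores at most $4kJ$ items, $|\mathcal P_t|\le kJ/2$, and (1) holds.*

*Proof.* A match played by round $n$ has length $\ell\in\{2,4,\dots,2^J\}$. An item is stored as the champion of an interval $I$ of length $\ell\ge2$ only while
$$
\max I+k\ell\le t<\max I+\ell+2k\ell .
$$
Since $\max I$ is a multiple of $\ell$, at most $k+1$ such intervals qualify at a given time. Similarly, at most $2k+1$ singletons are stored. The total is at most $(k+1)(J+2)\le4kJ$.

The due times of matches of length $\ell$ are distinct multiples of $\ell$. At most $k/2$ of them lie in $(t,t+k\ell/2]$, which gives $|\mathcal P_t|\le kJ/2$.

Give the champion of $I$ the unnormalized weight $|I|$. An arrival changes the weighted count and the true count of $A$ by the same amount. Match $I$ moves weight $|I|/2$ from the loser to the winner, so it changes the weighted count by $\frac{|I|}2\sigma_ID_I(A)$. This proves the first equality in (1). The second holds because each match played by round $n$ is pending for exactly $k|I|/2$ values of $t\in\{1,\dots,n\}$. ∎

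### Theorem 2 (Error for large Dimension)

*We have $\mathbb E[\mathrm{err}]\le C\sqrt{dJ/k}$, and $\mathrm{err}\le C\sqrt{J(d+\log(1/\delta))/k}$ with probability at least $1-\delta$.*

*Proof.* Let $m:=kJ/2$ and $U_t:=\sup_A|\sum_{I\in\mathcal P_t}\sigma_ID_I(A)|$. By (1),
$$
k\cdot\mathrm{err}\le\frac1n\sum_{t=1}^nU_t .
$$
Given $\mathcal F_t$, the contestants in $U_t$ are fixed and the signs are independent and fair. We apply (T2) separately to the left and right contestants and get $\mathbb E[U_t\mid\mathcal F_t]\le C\sqrt{dm}$. This proves the bound in expectation.

Changing one sign changes $U_t$ by at most $2$. The bounded differences inequality, applied conditionally on $\mathcal F_t$, gives for $\lambda>0$
$$
\mathbb Ee^{\lambda U_t}\le\exp\big(\lambda C\sqrt{dm}+\lambda^2m/2\big).
$$
By convexity of the exponential, the same bound holds for the average $\frac1n\sum_tU_t$. A Chernoff bound yields $k\cdot\mathrm{err}\le C\sqrt{dm}+\sqrt{2m\log(1/\delta)}$ with probability at least $1-\delta$. ∎

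### Theorem 3 (Error for small Dimension)

*We have $\mathbb E[\mathrm{err}]\le Cd\log\log n/\sqrt k$.*

*Proof.* By (T1), we may close $\mathcal A$ under complements. We can then choose a random set $A\in\mathcal A$, as a function of all signs, with $\hat P(A)-P_n(A)=\mathrm{err}$. Put $\Lambda:=\log_2(2n)$ and $\eta:=\Lambda^{-4}$. All matches below are played by round $n$.

**Step 1: Coarsening.** For each time $s$, use (T3) to choose an $\mathcal F_s$-measurable net $N_s\subseteq S_s$ with parameter $\eta$. Let $Y_s$ be the trace of $A$ on $N_s$. Let $A_s\in\mathcal A$ be a set with this trace, chosen as a function of $\mathcal F_s$ and $Y_s$. Then $A$ and $A_s$ differ on at most $4\eta kJ$ items of $S_s$.

For a match $I$, let $q_I:=k|I|/4$, which is a power of two and at least $2$. Its *anchor* $s_I$ is the unique multiple of $q_I$ in $[\tau_I-2q_I,\tau_I-q_I)$. The match is pending at time $s_I$. With $V_I:=D_I(A_{s_I})$, equation (1) reads
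$$
n\cdot\mathrm{err}=\sum_I\frac{|I|}2\sigma_IV_I+\sum_I\frac{|I|}2\sigma_I\big(D_I(A)-V_I\big).\tag{2}
$$

Group the terms of the second sum by length $\ell$ and anchor $s$. There are at most $4n/(k\ell)$ groups of length $\ell$. Given $\mathcal F_s$, the contestants of a group are fixed and its signs are fresh. By (T2), each group contributes at most $C\ell\sqrt{d\eta kJ\log(2/\eta)}$ in expectation. Since $J\le\Lambda$, the second sum in (2) has expectation at most
$$
Cn\sqrt{d/k}\,\sqrt{J^3\eta\log(2/\eta)}\le Cn\sqrt{d/k}.\tag{3}
$$

**Step 2: An entropy budget.** Let $\operatorname{low}(s)$ be the largest power of two dividing $s$, and let $s^-:=s-\operatorname{low}(s)$. The *chain* $\operatorname{ch}(t)$ consists of the positive numbers among $t,t^-,t^{--},\dots$. It has at most $\Lambda$ elements, and
$$
s\in\operatorname{ch}(t)\iff s\le t<s+\operatorname{low}(s).
$$
Let $Z_0$ be constant and $Z_s:=(Y_s,Z_{s^-})$. For $t\ge s$, define
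$$
h_s(t):=H(Y_s\mid Z_{s^-},\mathcal F_t),
$$
which is non-increasing in $t$.

Given $\mathcal F_t$, the variable $Z_t$ is determined by the trace of $A$ on the known set $\bigcup_{s\in\operatorname{ch}(t)}N_s$. This set has at most $Cd\Lambda^6$ elements. The chain rule and (T1) therefore give
$$
\sum_{s\in\operatorname{ch}(t)}h_s(t)=H(Z_t\mid\mathcal F_t)\le Cd\log\Lambda .\tag{4}
$$

**Step 3: Splitting each correlation.** Order simultaneous matches by a fixed rule, and let $\mathcal G_I$ be generated by the signs drawn before $\sigma_I$. Write
$$
\Delta_{I,s}V:=\mathbb E[V\mid\mathcal G_I,Z_s]-\mathbb E[V\mid\mathcal G_I,Z_{s^-}].
$$
We have $\mathbb E[\sigma_I\mid\mathcal G_I]=0$, and $V_I$ is determined by $\mathcal G_I$ and $Z_{s_I}$. Orthogonality of martingale increments along the chain of $s_I$ gives
$$
\mathbb E[\sigma_IV_I]=\sum_{s\in\operatorname{ch}(s_I)}\mathbb E\big[\Delta_{I,s}\sigma_I\cdot\Delta_{I,s}V_I\big].\tag{5}
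$$

If $s\in\operatorname{ch}(s_I)$, then $q_I\le\operatorname{low}(s)$ and $0\le s_I-s\le\operatorname{low}(s)-q_I$. Hence $q_I<\tau_I-s\le2\operatorname{low}(s)$. Let $q$ be the power of two with $q<\tau_I-s\le2q$. It satisfies
$$
q_I\le q\le\operatorname{low}(s).
$$
Denote by $\mathcal I(s,q)$ the set of matches $I$ with $s\in\operatorname{ch}(s_I)$ and this value of $q$.

**Step 4: Charging the budget.** Fix a nonempty group $\mathcal I(s,q)$. Its matches have lengths $\ell\le4q/k\le q$ and are due within $q$ consecutive rounds. There are at most $q/\ell$ of each length, so
$$
\sum_{I\in\mathcal I(s,q)}\Big(\frac{|I|}2\Big)^2\le\frac{2q^2}k .
$$
All of them are played after round $s+q$. By (T5) and the chain rule over the signs drawn after that round,
$$
\sum_{I\in\mathcal I(s,q)}\mathbb E(\Delta_{I,s}\sigma_I)^2\le2\sum_{I:\,\tau_I>s+q}\mathrm{MI}(\sigma_I;Y_s\mid Z_{s^-},\mathcal G_I)\le2h_s(s+q).
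$$
For each match in the group, (T5) also gives
$$
\mathbb E(\Delta_{I,s}V_I)^2\le2H(Y_s\mid Z_{s^-},\mathcal G_I)\le2h_s(s+q).
$$
We apply the Cauchy–Schwarz inequality twice and then use the monotonicity of $h_s$:
$$
\sum_{I\in\mathcal I(s,q)}\frac{|I|}2\,\mathbb E\big[\Delta_{I,s}\sigma_I\cdot\Delta_{I,s}V_I\big]
\le\frac{2\sqrt2\,q}{\sqrt k}\,h_s(s+q)
\le\frac{4\sqrt2}{\sqrt k}\sum_{t=s+q/2}^{s+q-1}h_s(t).
$$

For fixed $s$, these ranges of $t$ are disjoint for different $q$. Every $t$ in them satisfies $t\le n$ and $s\in\operatorname{ch}(t)$. By (5) and (4), the first sum in (2) has expectation at most
$$
\frac{4\sqrt2}{\sqrt k}\sum_{t=1}^n\sum_{s\in\operatorname{ch}(t)}h_s(t)\le\frac{Cnd\log\Lambda}{\sqrt k}.
$$
Since $n\ge8$, we have $\log\Lambda\le C\log\log n$. Together with (3), this proves the theorem. ∎

### A General Construction for the Lower Bounds

Assume $n\ge2^{10}M$. A *play* is any legal sequence $\omega=(S_1,\dots,S_n)$. We extend it by $S_t:=S_n$ for $t>n$. The domain consists of all proper prefixes of plays, and the adversary presents
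$$
x_t(\omega):=(S_1,\dots,S_{t-1}).
$$

Put
$$
L':=\lfloor L\rfloor-4\ge L/2,\qquad \kappa:=32M/L'.
$$
For $j=1,\dots,L'$, partition the positive integers into consecutive intervals of length $2^{j+4}M$. Those that meet $\{1,\dots,n\}$ are the *blocks of level $j$*. Every block $v$ satisfies $\kappa\le|v|\le n$. Its *deadline* and its *survivors* are
$$
\tau_v:=\max v+|v|,\qquad K_v:=S_{\tau_v}\cap v .
$$

An item in $K_v$ is stored for at least $|v|$ of the first $2n$ rounds. Block lengths double from level to level. Hence, for each item $i$, the sum of $|v|$ over the blocks with $i\in K_v$ is at most twice its storage time in these rounds. The storage times sum to at most $2nM$, so every play satisfies
$$
\sum_v|v|\,|K_v|\le4nM .\tag{6}
$$

Now declare $r\ge1$ of the levels *active*, fix a real number $b\ge1$, and define
$$
W(\omega):=\frac1{nr}\sum_{v\text{ active}}|v|\,|K_v|,\qquad
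\gamma:=\frac1{43}\min\Big\{\frac1r,\sqrt{\frac b\kappa}\Big\}.
$$

**Proposition 1.** *There are a random codebook $\xi$, whose law does not depend on the play, a number $\beta\in[\frac12,1]$, and labels $y(\omega,\xi)\in\{0,1\}^n$ with the following properties.*

*(a) For every play $\omega$,*
$$
\mathbb E_\xi\,y_i\ge\beta\Big(\frac12+\frac{\gamma r}8\Big)\ \text{ for all } i\in S_n,
\qquad
\frac1n\sum_{i=1}^n\mathbb E_\xi\,y_i\le\beta\Big(\frac12+\frac{\gamma r\,W(\omega)}{2\kappa}\Big).
$$

*(b) Let $A_{\omega,\xi}:=\{x_t(\omega):y_t(\omega,\xi)=1\}$. For any codebooks $\xi_1,\dots,\xi_R$, the class of all sets $A_{\omega,\xi_j}$ has VC dimension at most $40rb+\log_2R$.*

*Proof.* From now on, all blocks are active. We number the active levels $1,\dots,r$ by increasing length and call this number the *rank*. The singletons $\{i\}$ with $i\le n$ have rank $0$. Blocks and singletons are *nodes*, and they form a forest under inclusion. In Steps 1 to 3, the play is fixed.

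**Step 1: Covering the survivors.** We will raise the labels of survivors at every rank. Survivors that are clustered in time will be raised together, through a node that contains them.

A node of rank $j$ has *price* $p_j$, where
$$
p_0:=1,\qquad p_j:=\big(r/\operatorname{low}(j)\big)^{3/2}\quad(j\ge1).
$$
We also write $p_u$ for the price of a node $u$. At most $r/2^m$ ranks have $\operatorname{low}(j)=2^m$. Therefore
$$
\Sigma:=\sum_{j=0}^r\frac1{p_j}\le1+\sum_{m:\,2^m\le r}\sqrt{2^m/r}\le5 .
$$

For a block $v$, consider the families of disjoint nodes $u\subseteq v$ whose union contains $K_v$. Let $\mathcal C_v$ be one that minimizes
$$
\sum_{u\in\mathcal C_v}\Big(p_u+\kappa\frac{|u|}{|v|}\Big).
$$
Ties are broken by a fixed rule, so $\mathcal C_v$ depends only on $K_v$. The cover by singletons costs at most $2|K_v|$, because $\kappa\le|v|$. Hence
$$
\sum_{u\in\mathcal C_v}|u|\le\frac{2|v|\,|K_v|}\kappa .\tag{7}
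$$

For blocks $u\subseteq v$, let $p(v,u)$ be the total price of the members of $\mathcal C_v$ contained in $u$. If the ranks of $u$ and $v$ differ by $s\ge0$, we claim that
$$
p(v,u)\le\Big(\frac{4r}{s+1}\Big)^{3/2}+\kappa\,2^{-\lfloor s/2\rfloor}.\tag{8}
$$
Among the $\lceil s/2\rceil+1$ consecutive ranks starting at that of $u$, some rank $j$ has $\operatorname{low}(j)\ge(s+1)/4$. Let $u'$ be the block of that rank with $u\subseteq u'\subseteq v$. Its cost $p_{u'}+\kappa|u'|/|v|$ is at most the right side of (8).

If $p(v,u)>0$, then by disjointness no member of $\mathcal C_v$ strictly contains $u'$. Replacing all members inside $u'$ by $u'$ itself gives another admissible family. Minimality now proves (8).

Taking square roots in (8) and summing over $s=0,\dots,r-1$ gives, for every block $u$,
$$
\sum_{v\supseteq u}\sqrt{p(v,u)}\le12r+7\sqrt\kappa .\tag{9}
$$

**Step 2: A tilted Gaussian.** Consider the Euclidean space with one coordinate $\theta_u$ and one unit vector $e_u$ per node. For an index $i$ and a block $v$, define
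$$
\phi_i:=\Sigma^{-1/2}\sum_{u\ni i}p_u^{-1/2}e_u,\qquad
a_v:=\gamma\,\Sigma^{1/2}\sum_{u\in\mathcal C_v}p_u^{1/2}e_u .
$$
Then $\|\phi_i\|=1$. We say that $v$ *covers* $i$ if $i$ lies in a member of $\mathcal C_v$. In that case $\langle a_v,\phi_i\rangle=\gamma$, and otherwise $\langle a_v,\phi_i\rangle=0$.

Write $a_v|_u$ for the restriction of $a_v$ to the coordinates of nodes contained in $u$. By (9) and the choice of $\gamma$,
$$
\sum_{v\supseteq u}\big\|a_v|_u\big\|\le27\gamma r+16\gamma\sqrt\kappa\le\sqrt b .\tag{10}
$$

We define, by induction on the rank, a law $Q_v$ on the coordinates of nodes contained in $v$. For a singleton it is $\mathcal N(0,1)$. For a block $v$, let $Q_v^0$ be the product of the laws of its children and of $\mathcal N(0,1)$ for $\theta_v$. With $B:=2b+3$, put
$$
X_v:=\langle a_v,\theta\rangle-\mathbb E_{Q_v^0}\langle a_v,\theta\rangle,\qquad
\psi_v:=\min\{X_v,B\},\qquad
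dQ_v\propto e^{\psi_v}\,dQ_v^0 .
$$
These objects depend only on the sets $K_u$ with $u\subseteq v$.

Let $Q$ be the product of the laws $Q_v$ of rank $r$. Its density is proportional to $\exp(-\|\theta\|^2/2+\sum_v\psi_v)$. Every $\psi_v$ is concave, so (T4) applies to $Q$ and to every $Q_v^0$.

We next show that each truncation is rarely reached. Fix a block $u$, and condition under $Q$ on the coordinates of all nodes not contained in $u$. The conditional law is proportional to $e^F\,dQ_u^0$, where $F:=\sum_{v\supseteq u}\psi_v$.

By (10), both $F$ and $X_u$ are $\sqrt b$-Lipschitz in the remaining coordinates. Also, $X_u$ has mean zero under $Q_u^0$. Using (T4) in the numerator and Jensen's inequality in the denominator, we bound the conditional expectation of $e^{X_u}$ by
$$
\frac{\mathbb E_{Q_u^0}\,e^{F+X_u}}{\mathbb E_{Q_u^0}\,e^{F}}\le e^{2b}.
$$
Markov's inequality gives
$$
Q(X_u\ge B)\le e^{-3}<0.05 .\tag{11}
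$$

**Step 3: The shift of the labels.** Let $z_i:=\langle\theta,\phi_i\rangle$. Let $f$ be a smooth bounded function with bounded derivative. Integration by parts in the direction $\phi_i$ gives Stein's identity for $Q$,
$$
\mathbb E_Q\big[z_if(z_i)-f'(z_i)\big]=\gamma\sum_{v\text{ covers }i}\mathbb E_Q\big[f(z_i)\,\mathbf 1\{X_v<B\}\big].\tag{12}
$$
The choice $f=1$ shows that $0\le\mathbb E_Qz_i\le\gamma r\le1$. Since $\operatorname{Var}z_i\le1$ by (T4), we get $\mathbb E_Qz_i^2\le2$.

Now take $f(z):=(1+z^2)^{-1/2}$ and
$$
g(z):=\tfrac12+\tfrac14\big(zf(z)-f'(z)\big)\in[0,1].
$$
Jensen's inequality gives $\mathbb E_Qf(z_i)\ge3^{-1/2}>0.57$. Together with (11) and $0<f\le1$, this shows that each expectation on the right of (12) lies in $[\frac12,1]$. If $m_i$ blocks cover $i$, then
$$
\frac12+\frac{\gamma m_i}8\le\mathbb E_Q\,g(z_i)\le\frac12+\frac{\gamma m_i}4 .\tag{13}
$$
An index $i\in S_n$ is a survivor of every block containing it, so $m_i=r$. Moreover, (7) gives
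$$
\frac1n\sum_{i=1}^nm_i\le\frac{2r\,W(\omega)}\kappa .\tag{14}
$$

**Step 4: The codebook.** We generate $\theta\sim Q$ by nested rejection sampling. By Jensen's inequality and (T4),
$$
\zeta_v:=\mathbb E_{Q_v^0}\,e^{\psi_v-B}\ge\exp\big(-\mathbb E_{Q_v^0}|X_v|-B\big)\ge e^{-\sqrt b-B}\ge e^{-6b}=:\alpha .
$$
Accept a proposal from $Q_v^0$ with probability $\alpha e^{\psi_v-B}/\zeta_v$, which is at most $1$. The overall acceptance probability is exactly $\alpha$, and an accepted proposal has law $Q_v$.

Codebooks are defined recursively, with all components independent.

- A codebook for a singleton is one standard Gaussian.
- A codebook for a block is an infinite sequence of entries. Each entry holds a standard Gaussian, a uniform variable on $[0,1]$, and one codebook for each child.

To *decode* a singleton, read its Gaussian. To decode a block $v$, process its entries in order. For each entry, decode the children's codebooks and append the entry's Gaussian as $\theta_v$. This yields a proposal from $Q_v^0$, and the entry's uniform variable decides acceptance. Return the first accepted proposal, its position $T_v$, and the positions returned by the children in that entry.

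By induction on the rank, the returned vector has law $Q_v$. The returned positions are independent geometric variables of mean $1/\alpha$, and they are independent of the vector. Indeed, acceptance depends only on the proposal and the uniform variable, and the position of the first accepted entry is independent of its content.

The full codebook $\xi$ consists of:

- one codebook for each block of rank $r$;
- independent uniform variables $U_1,\dots,U_n$ on $[0,1]$;
- for each rank, an independent geometric variable of mean $1/\alpha$, which serves as the position of a dummy block preceding the first block of that rank.

The law of $\xi$ does not depend on the play. There are finitely many plays, so we may discard the null set of codebooks on which some decoding fails to terminate.

Call a block *open at time $t$* if it contains $t$, or if it immediately precedes the block of its rank that contains $t$. Counting dummies, exactly $2r$ blocks are open. Let $\Pi_t$ be the product of their positions, and define
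$$
y_t(\omega,\xi):=\mathbf 1\{U_t\le g(z_t)\}\cdot\mathbf 1\{\Pi_t\le2\alpha^{-2r}\}.
$$
The probability $\beta:=\mathbb P(\Pi_t\le2\alpha^{-2r})$ depends on neither $t$ nor $\omega$. It is at least $\frac12$ by Markov's inequality. By independence, $\mathbb E_\xi\,y_t=\beta\,\mathbb E_Q\,g(z_t)$. Part (a) now follows from (13) and (14).

**Step 5: The VC dimension.** Fix $\xi$ and a history $x_t$. We claim that, among plays extending $x_t$, the positions of the blocks open at time $t$ determine $y_1,\dots,y_t$.

Descend from the blocks of rank $r$, visiting only nodes that begin at or before $t$.

- If a block is open, its given position identifies an entry. This determines its own coordinate and the codebooks of its children.
- If a block $v$ is not open, then $\tau_v<t$. The history then determines $K_u$ for all $u\subseteq v$, so the codebook of $v$ can be decoded completely.
- The coordinate of a singleton is read from its codebook.

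This determines the coordinates and positions of all nodes that begin by time $t$. These in turn determine $z_s$ and $\Pi_s$ for all $s\le t$, which proves the claim.

If $y_t=1$, the $2r$ open positions have product at most $2\alpha^{-2r}$. The number of such tuples is at most
$$
\big(2\alpha^{-2r}\big)^2\Big(\sum_{m\ge1}m^{-2}\Big)^{2r}\le4\cdot e^{24rb}\cdot4^r\le2^{39rb}.
$$

Finally, consider a shattered set of size $s\ge1$. It is contained in some $A_{\omega,\xi_j}$, so its elements are prefixes of one play. Let $x_t$ be the longest of them. Every set of the class that contains $x_t$ comes from a play extending $x_t$ and has $y_t=1$. By the claim, these sets have at most $R\,2^{39rb}$ traces on the shattered set. Thus $2^{s-1}\le R\,2^{39rb}$, which proves (b). ∎

### Theorem 4 (Lower Bound for arbitrary Samplers)

*For $d\ge C\log n$, one class and one adversary force $\mathrm{err}\ge c\min\{1,L\sqrt{d/M}\}$ for every sampler.*

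*Proof.* Make all levels active, so that $r=L'$, and put $b:=d/(80r)\ge1$. By (6), every play has $W(\omega)\le4M/L'=\kappa/8$. The two bounds in Proposition 1(a) therefore differ by at least $\beta\gamma r/16\ge\gamma r/32$.

A play is determined by how long each item is stored, so there are at most $(n+1)^n$ plays. Also $\gamma r\ge1/(43\sqrt n)$, because $\kappa\le n$. Draw $R=\lceil Cn^3\rceil$ independent codebooks. By Hoeffding's inequality and a union bound, some outcome satisfies
$$
\Big|\frac1R\sum_{j=1}^Ry_t(\omega,\xi_j)-\mathbb E_\xi\,y_t(\omega,\xi)\Big|\le\frac{\gamma r}{128}\qquad\text{for all }\omega\text{ and }t .
$$
Fix these codebooks. By Proposition 1(b), their class has VC dimension at most $d/2+\log_2R\le d$, provided the constant in the condition $d\ge C\log n$ is large enough.

Whichever play $\omega$ occurs and whichever probability weights the sampler puts on $S_n$,
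$$
\mathrm{err}\ge\frac1R\sum_{j=1}^R\big(\hat P(A_{\omega,\xi_j})-P_n(A_{\omega,\xi_j})\big)\ge\frac{\gamma r}{32}-\frac{2\gamma r}{128}=\frac{\gamma r}{64}.
$$
It remains to note that $43\gamma r=\min\{1,L'\sqrt{d/(2560M)}\}$ and $L'\ge L/2$. ∎

### Theorem 5 (Lower Bound for oblivious Samplers)

*For $d\ge40$, we have $\mathcal E_{\rm obl}\ge c\min\{1,\sqrt{dL\min\{d,L\}/M}\}$.*

*Proof.* Fix an oblivious sampler. The joint law of its play and weights does not depend on the class. Put $r:=\min\{L',\lfloor d/40\rfloor\}$ and $b:=d/(40r)\ge1$. Activate the $r$ levels with the smallest expected contribution to (6). Then $\mathbb E\,W(\omega)\le\kappa/8$.

Draw $\xi$ independently of the sampler. Proposition 1(a) gives
$$
\mathbb E\big[\hat P(A_{\omega,\xi})-P_n(A_{\omega,\xi})\big]\ge\frac{\gamma r}{32}.
$$
The same inequality therefore holds for some fixed codebook. By Proposition 1(b) with $R=1$, its class has VC dimension at most $d$. Finally,
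$$
43\gamma r=\min\Big\{1,\sqrt{\frac{d\,r\,L'}{1280M}}\Big\},
$$
where $L'\ge L/2$ and $r\ge\min\{L/2,d/80\}$. ∎

### Corollary 6 (Optimal Memory)

*Proof.* We first show that, for $n\ge2^{10}M$,
$$
\mathcal E\le\mathcal E_{\rm obl}\le C\sqrt{\frac{dL\min\{L,\ d(\log\log n)^2\}}M}.\tag{15}
$$
This is trivial if $M<32L$, since the error is at most $1$. Otherwise, run DTS with $k$ the largest power of two not exceeding $M/(8L)$. Then $k\ge4$ and $k>M/(16L)$. Since $L\ge10$, we also have $J\le L+4+\log_2L\le2L$. By Theorem 1, DTS stores at most $M$ items, and Theorems 2 and 3 give (15).

For the upper bounds, let $M$ be the stated expression with a large constant, rounded up. Then $L\le\log_2N$. If $n\ge2^{10}M$, equation (15) gives error at most $\varepsilon$. Otherwise, storing the whole stream uses at most $2^{10}M$ items and has error zero.

For the lower bounds, suppose that $M$ is at most the stated expression with a small constant $c'\le1$. Then $M\le d\varepsilon^{-2}\log^2N$. For $N\ge C_0$, this implies
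$$
n/M\ge N/\log^2N\ge\max\{2^{10},\sqrt N\},
$$
and hence $L\ge\frac12\log_2N$. Theorem 4 in part 1, and Theorem 5 in part 2, give error at least $c\min\{1,\varepsilon/\sqrt{c'}\}$. This exceeds $\varepsilon$ when $c_0$ and $c'$ are small enough. ∎
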